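# Banks of Contracting Observers: Near-Optimal Filtering under Matched Gaussian Noise, Uniformly in Time and State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to turn a contracting observer into a nearly optimal filter. We consider discrete-time Lipschitz systems, possibly unstable, with additive Gaussian noise, $p$ sensors, and an observer that contracts in a constant metric. The process noise must be *matched*: it excites either the $q$ directions in which the observer makes corrections or, for linear sensors, the measured directions (in which case $q=0$). We prove that a weighted average of independently dithered observers tracks the Bayes filter to accuracy $\varepsilon$ at all times after a transient. The number of observers is polynomial in $1/\varepsilon$. It depends on the contraction factor, on gain bounds and on $d=p+q$, but not otherwise on the state dimension. With resampling, $e^{O(d)}\varepsilon^{-O(1)}$ observer evaluations per time step suffice. The main step is to prove that the optimal filter forgets exponentially, with time constant $e^{O(d)}$. An example shows that its memory can be exponentially long in $d$.

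## I. Introduction

There are two established ways to estimate the state of a noisy dynamical system. A *filter* approximates the conditional distribution of the state and is judged by its accuracy. An *observer* is a simple recursion driven by the measurements and is judged by its stability. For linear Gaussian systems the two meet: if the system is detectable, and stabilizable through the noise, then the optimal filter is an exponentially stable observer [1].

Manchester [2] starts from the view that nonlinear estimators cannot in general be optimal, globally stable and simple at once. That paper secures the last two properties by constructing convex sets of contracting observers, in the sense of [3], and searches them for a small error on simulated data. Comparison with the optimal filter is numerical and confined to linear systems. Later work enlarged these sets [4], [5], gave guarantees for recurrent estimators [6], and obtained local optimality [7]. A basic question remains: *once a contracting observer is known, what does it cost to approach the optimal filter at a fixed noise level?*

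Universal approximation [8] gives no useful bound on this cost. Observers have been used to bound the error of the optimal filter [9], which does not tell us how to attain it. For a single Bayesian update, the cost of sampling is governed by an effective dimension that can be far below the state dimension [10]. Over an unlimited horizon one must also know how quickly the filter forgets.

Exponential forgetting and time-uniform particle bounds are known under global or local mixing conditions [11]–[13], whose constants generally deteriorate with dimension. Dimension-free results exist for affine dynamics with log-concave likelihoods [14] and for weakly coupled lattice models [15]. The closest work is that of Tong and van Handel [16], who prove filter stability for ergodic infinite-dimensional systems forced in their determining modes. Van Handel [17] treats unstable systems that are uniformly observable. Neither result gives a rate.

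This paper considers Lipschitz systems with a constant-metric contracting observer and matched Gaussian noise, as defined in Section II-B. The plant need not be stable or ergodic, and the posterior need not be log-concave. All constants depend only on the contraction factor, a gain bound, and the number $d$ of sensors and correction directions. The contributions are:

1. The optimal filter forgets exponentially, with time constant $e^{O(d)}$ (Theorems 1 and 4).
2. A bank of polynomially many non-interacting contracting observers is within $\varepsilon$ of that filter at all times after a transient (Theorem 2). With full-rank process noise, its error covariance is optimal up to any prescribed factor greater than one (Corollary 1).
3. Resampling reduces the cost to $e^{O(d)}\varepsilon^{-O(1)}$ observer evaluations per step (Theorem 3).
4. The exponential dependence of the memory on $d$ is unavoidable (Proposition 2).

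To our knowledge, these are the first rates for this class of systems that are uniform in both time and state dimension.

Several ingredients are borrowed. Observers serve as sampling proposals in data assimilation [18]. Treating a synchronizing system as a one-dimensional Gibbs measure goes back to work such as [19]. Our exchange argument adapts random-cluster representations [20] and their two-replica versions [21].

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, and $\|X\|_m=(\mathbb E|X|^m)^{1/m}$. For a sequence $\xi$ indexed from zero, $\xi_{<t}$ and $\xi_{[s,t)}$ denote the corresponding blocks, with negative indices omitted. The standard Gaussian measure in any dimension is $\mathcal G$, and $\mu h$ is the integral of $h$ against a measure $\mu$. The letter $C$ denotes a constant that may change between occurrences and **depends only on the parameters $\rho,\gamma$** below.

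### B. Systems and Observers

The true system is
$$x_{t+1}=a_t(x_t)+Bw_t,\qquad y_t=g_t(x_t)+v_t,\tag{1}$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^p$. The $w_t,v_t$ are independent standard Gaussian vectors, independent of $x_0$, and $\|x_0\|_2<\infty$. Known inputs are absorbed in the time index, and all maps are continuous.

As in [2], we assume a *contracting* and *correct* observer for the noise-free model:
$$|\phi_t(z,y)-\phi_t(z',y)|\le\rho|z-z'|,\qquad \phi_t(x,g_t(x))=a_t(x),\tag{2}$$
for all arguments. Without loss of generality $1/2\le\rho<1$. Any constant metric becomes Euclidean after a linear change of coordinates, and the following bounds refer to those coordinates.

Throughout, $\|B\|\le\gamma$ for some $\gamma\ge1$, and the noise is *matched* in one of two ways.

**(A) The noise excites the corrections.** We have $\phi_t(z,y)=a_t(z)+B\kappa_t(z,y)$, where $\kappa_t$ takes values in a fixed subspace of dimension $q$ and $|\kappa_t(z,y)|\le\gamma|y-g_t(z)|$. Both $g_t$ and $\kappa_t(\cdot,y)$ are $\gamma$-Lipschitz. We put $d=p+q$.

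**(B) The noise excites the measured directions.** We have $g_t(x)=Hx$, where the $p$ singular values of $H$ lie in $[1/\gamma,\gamma]$. The maps $a_t$ are $\gamma$-Lipschitz, and $BB^\top\ge\gamma^{-2}H^\dagger H$, with $H^\dagger$ the pseudoinverse. We put $d=p$.

An observer $a_t(z)+L(y-g_t(z))$, with Lipschitz $g_t$ and the columns of $L$ in the range of $B$, satisfies (A) with $q\le p$. If $B$ is invertible and all maps are uniformly Lipschitz, every observer (2) satisfies (A), although possibly with $q=n$. Case (B) places no restriction on the form of the observer.

In case (B) we shift the data index and write $y_t$ for the measurement of $x_{t+1}$. In both cases our benchmark is
$$\pi_tf=\mathbb E[f(x_t)\mid x_0,y_{<t}],$$
where **$f:\mathbb R^n\to\mathbb R$ is any 1-Lipschitz function**. This is the optimal predictor in case (A) and the optimal filter in case (B). It knows the true initial state, so it is at least as accurate as any estimator using only $y_{<t}$.

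### C. Bounds for Gaussian Functions

If $h$ is $L$-Lipschitz, Gaussian concentration [22] gives $\operatorname{Var}_{\mathcal G}h\le L^2$ and
$$\mathcal G(|h-\mathcal Gh|\ge u)\le2e^{-u^2/2L^2},\qquad \mathcal G\,e^{(h-\mathcal Gh)^2/4L^2}\le3.\tag{3}$$
The second inequality follows by integrating the first.

We say that a random variable $X$ has **size $(L,a)$** if $\|X\|_m\le L\sqrt{a+m}$ for all $m\ge1$.

**Lemma 1.**

- (a) If $\mathbb Ee^{X^2/L^2}\le e^a$, then $X$ has size $(L,a)$.
- (b) If $X$ has size $(L,a)$, then $\mathbb P(|X|>eL\sqrt{a+m})\le e^{-m}$ for $m\ge1$.
- (c) A variable of size $(L,a)$ under $\mathbb P$ has size $(eL,a+b)$ under any probability $\mathbb Q\le e^b\mathbb P$. The maximum modulus of at most $e^b$ variables of size $(L,a)$ also has size $(eL,a+b)$.

*Proof.* In (a), $X^2/L^2$ is stochastically dominated by $a$ plus a unit exponential variable, whose $L^m$ norm is at most $m$. Part (b) is Markov's inequality. For (c), use the moment of order $m+b$. ∎

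## III. Dithered Observers

We add a Gaussian *dither* $\xi$ to the observer, giving an update $\Phi_t(z,y,\xi)$. We also define a scalar *residual* $R_t(z,y,\xi)\ge0$.

In case (A), let $P$ be the orthogonal projection onto the subspace containing the values of $\kappa_t$. Put
$$\Phi_t=\phi_t(z,y)+B\big(\xi+(2\gamma-1)P\xi\big),\qquad R_t^2=\tfrac12\big(|\nu|^2-|P\xi|^2\big),$$
where $\nu=(\nu_1,\nu_2)=\big(y-g_t(z),\ 2\gamma P\xi+\kappa_t(z,y)\big)$.

In case (B), let $\Pi=I-H^\dagger H$. Choose $B_1$ with $B_1B_1^\top=BB^\top-\gamma^{-4}H^\dagger H^{\dagger\top}$, which is positive semidefinite by assumption. With $\xi=(\alpha,\beta)$, put
$$\Phi_t=\Pi\big(a_t(z)+B_1\alpha\big)+H^\dagger(y-\beta),\qquad R_t=\tfrac{\gamma^2}{\sqrt2}\,\big|y-\beta-H(a_t(z)+B_1\alpha)\big|.$$

The true system is itself one of these observers, driven by a particular dither $\xi^*$ that is correlated with the data.

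**Proposition 1.** There are a norm with $|x|\le|x|_*\le C|x|$ and a constant $K>0$ such that:

- **(P1)** For fixed $y$, $\Phi_t$ is a $\rho$-contraction in $z$ for $|\cdot|_*$ and is $C$-Lipschitz in $\xi$. The residual $R_t$ is $C$-Lipschitz in $(z,\xi)$.
- **(P2)** The system can be realized as $x_{t+1}=\Phi_t(x_t,y_t,\xi_t^*)$, where, given the past, $(\xi_t^*,y_t)$ has law $Ke^{-R_t(x_t,y,\xi)^2}\mathcal G(d\xi)\,dy$.
- **(P3)** $K\iint e^{-\theta R_t(z,y,\xi)^2}\mathcal G(d\xi)\,dy\le(C/\theta)^d$ for all $z$ and $0<\theta\le1$.

*Proof.* In case (A) use the Euclidean norm. Since $2\gamma|P\xi|\le|\nu_2|+\gamma|\nu_1|\le\sqrt2\gamma|\nu|$, the residual is well defined and $R_t\ge|\nu|/2$. For two arguments, dividing $|R^2-R'^2|$ by $R+R'$ gives
$$|R-R'|\le|\nu-\nu'|+|\xi-\xi'|.$$
Together with (2), this proves (P1). Define $\xi_t^*$ by $(I+(2\gamma-1)P)\xi_t^*=w_t-\kappa_t(x_t,y_t)$. A change of variables gives (P2) with $K=(2\gamma)^q(2\pi)^{-p/2}$. Finally, $R_t\ge|y-g_t(z)|/2$ bounds the expression in (P3) by $(2\gamma)^q(2/\theta)^{p/2}$.

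In case (B) put $|x|_*=|\Pi x|+(\gamma/\rho)|(I-\Pi)x|$. By (2), $a_t$ is $\rho$-Lipschitz on each level set of $H$. Changing the two components of $z$ in turn gives $|a_t(z)-a_t(z')|\le\rho|z-z'|_*$, and (P1) follows. Realize $Bw_t$ as $B_1\alpha_t+\gamma^{-2}H^\dagger e_t$, with $\alpha_t,e_t$ independent standard Gaussians, and put $\xi_t^*=(\alpha_t,v_t)$. Then $x_{t+1}=\Phi_t(x_t,y_t,\xi_t^*)$ and
$$y_t=v_t+H(a_t(x_t)+B_1\alpha_t)+\gamma^{-2}e_t .$$
This proves (P2), and the expression in (P3) equals $\theta^{-p/2}$. ∎

Now fix $x_0$. For given data $y$, let $z_j(\xi)$ solve $z_{j+1}=\Phi_j(z_j,y_j,\xi_j)$ from $z_0=x_0$, and let $R_j(\xi)$ be its residual. For $0\le s\le t$ define
$$S_{s,t}=\Big(\sum_{s\le j<t}R_j^2\Big)^{1/2},\qquad M_{s,t}=\mathcal GS_{s,t},\qquad Z_{s,t}=\mathcal Ge^{-S_{s,t}^2},$$
$$\mu_{s,t}(d\xi)=Z_{s,t}^{-1}e^{-S_{s,t}^2}\,\mathcal G(d\xi),\qquad F_{s,t}=\mu_{s,t}f(z_t).$$
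Integrals against $\mathcal G$ always hold the data fixed. By (P2) and Bayes' rule, $F_{0,t}=\pi_tf$. The estimate $F_{s,t}$ uses only the residuals from time $s$ onward.

By (P1),
$$|R_j(\xi)-R_j(\xi')|+|z_{j+1}(\xi)-z_{j+1}(\xi')|\le C\sum_{i\le j}\rho^{j-i}|\xi_i-\xi_i'|.$$
The Cauchy–Schwarz inequality and Young's convolution inequality then give, for $r\le t$, the following Lipschitz constants with respect to the block $\xi_{<r}$:
$$\operatorname{Lip}S_{s,t}\le C\rho^{\max(s-r,0)},\qquad \operatorname{Lip}f(z_t)\le C\rho^{t-r}.\tag{4}$$
Jensen's inequality and the variance bound give the first inequality below. The second then follows from (3) and Lemma 1(c):
$$Z_{s,t}\ge e^{-M_{s,t}^2-C},\qquad \mu_{s,t}\big(f(z_t)-\mathcal Gf(z_t)\big)^2\le C(1+M_{s,t}^2).\tag{5}$$

## IV. Memory of the Optimal Filter

In this section we show that $F_{s,t}$ is exponentially close to $\pi_tf$. Probabilities are conditional on $x_0$, and the bounds do not depend on its value.

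### A. Bounds on the Residuals

A dithered observer may be at distance of order $\sqrt n$ from the true state, so a bound on the state error would not suffice. We show instead that the data reveal little about $\xi^*$ in each step.

**Lemma 2.** Let $r<t$, and let $\Psi\ge0$ be a function of $(\xi_{<t},y_{<t})$. Suppose that the Gaussian average of $\Psi^2$ over $\xi_{[r,t)}$ is at most 3, for all values of the other arguments. Then $\mathbb E\Psi(\xi^*,y)\le e^{Cd(t-r)}$.

*Proof.* Condition on everything before time $r$, and let $\mathcal G$ act on $\xi_{[r,t)}$. For fixed data, $S=S_{r,t}$ is $L$-Lipschitz with $1\le L\le C$. Put $M=\mathcal GS$ and $\theta=1/(16L^2)$. Splitting according to whether $S\ge M/2$ gives
$$\mathcal Ge^{-2S^2}\le e^{-M^2/2}+2e^{-M^2/8L^2}\le3e^{-2\theta M^2}.$$
By Jensen's inequality, $\mathcal Ge^{-\theta S^2}\ge e^{-\theta(M^2+L^2)}$. Hence $(\mathcal Ge^{-2S^2})^{1/2}\le2\,\mathcal Ge^{-\theta S^2}$. Now (P2) and Cauchy–Schwarz give
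$$\mathbb E\Psi=K^{t-r}\!\int\mathcal G\big[\Psi e^{-S^2}\big]\,dy_{[r,t)}\le4K^{t-r}\!\int\mathcal Ge^{-\theta S^2}\,dy_{[r,t)}.$$
Integrate out one time step at a time, beginning with the last. By (P3) the result is at most $4(C/\theta)^{d(t-r)}$. ∎

**Lemma 3.** Let $r\le t$ and $k\ge\max(1,t-r)$ be integers. Suppose that $h(\xi_{<t},y_{<t})$ is $L\rho^j$-Lipschitz in $\xi_{<r-jk}$ for every integer $j\ge0$. Let $\bar h$ be its Gaussian average over $\xi_{<r}$. Then $(h-\bar h)(\xi^*,y)$ has size $(CL,dk)$.

*Proof.* Let $h_j$ be the Gaussian average of $h$ over $\xi_{[r-jk,r)}$. Then $h-\bar h=\sum_j(h_j-h_{j+1})$, a finite sum. Its $j$th term is centered and $L\rho^j$-Lipschitz in the block $\xi_{[r-(j+1)k,\,r-jk)}$.

By (3), Lemma 2 applies to $\Psi=\exp\big((h_j-h_{j+1})^2/8L^2\rho^{2j}\big)$ on the interval from the start of that block to $t$. This interval has length at most $(j+2)k$. The term therefore has size $(\sqrt8L\rho^j,\,Cd(j+2)k)$. Sum the $L^m$ norms over $j$. ∎

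**Lemma 4.** If $1\le t-s\le k$, then $S_{s,t}(\xi^*)$ and $M_{s,t}$ have size $(C,dk)$.

*Proof.* Properties (P2) and (P3), with $\theta=1/2$, give $\mathbb E\exp(S_{s,t}(\xi^*)^2/2)\le e^{Cdk}$. By (4), Lemma 3 applies with $r=t$, $h=S_{s,t}$ and $L=C$. In this case $\bar h=M_{s,t}$. ∎

### B. Exchanging Dither Sequences

We will compare two windows by drawing a dither sequence for each and exchanging their tails. The next lemma supplies a place to cut. Put $\lambda=\rho^{-1/2}>1$.

**Lemma 5.** Let the intervals $[i,j]$, $0\le i\le j\le k$, be *open* independently with probabilities $1-e^{-J_{ij}}$. Suppose that $\sum\lambda^{j-i}J_{ij}\le bk$, with $b\ge1$. Say that $[i,j]$ *covers* $c$ if $i<c\le j$, and call $c$ *free* if no open interval covers it. Then some $c\in\{1,\dots,\lceil k/2\rceil\}$ is free with probability at least $1-2\exp(-ke^{-Cb})$.

*Proof.* Let $a_c=\sum_{i<c\le j}J_{ij}$. Then $\sum_ca_c\le\sum(j-i)J_{ij}\le bk/\ln\lambda$. By Jensen's inequality,
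$$\sum_{c\le\lceil k/2\rceil}e^{-a_c}\ge\theta k,\qquad\theta=\tfrac12e^{-2b/\ln\lambda}.$$

Fix an integer $l$, and call an interval *short* if $j-i\le l$. A short interval covers at most one point of each residue class modulo $l$. Within a class, the events that $c$ is covered by no open short interval are therefore independent. For some class their probabilities sum to at least $\theta k/l$. By Chernoff's bound, more than $\theta k/2l$ of them occur, except with probability $e^{-\theta k/8l}$.

Let $X$ be the sum of $j-i$ over the open intervals that are not short. Then
$$\mathbb E\lambda^{X/2}\le\exp\Big(\sum_{j-i>l}\lambda^{(j-i)/2}J_{ij}\Big)\le\exp\big(bk\lambda^{-l/2}\big).$$
We can choose $l\le Cb$ such that $b\lambda^{-l/2}\le\theta\ln\lambda/(8l)$. Markov's inequality then gives $X\le\theta k/2l$, except with probability $e^{-\theta k\ln\lambda/(8l)}$. Outside the two exceptional events a free point exists. Finally, $\theta/l\ge e^{-Cb}$. ∎

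**Lemma 6.** Fix the data, and let $1\le s<t$, $k=t-s$ and $A\ge1$. If $Z_{s-1,t}\ge e^{-Ak}$, then
$$|F_{s,t}-F_{s-1,t}|\le C\sqrt{Ak}\,\exp(-ke^{-CA}).$$

*Proof.* Draw $\eta$ and $\xi$ from $\mu_{s,t}$, and $\xi'$ from $\mu_{s-1,t}$, all independently. Since $Z_{s,t}\ge Z_{s-1,t}$, their joint law is at most $e^{3Ak}\mathcal G$.

Shift time so that $s=1$, and regard all earlier dither as a single Gaussian vector at *site* 0. The sites are then $0,\dots,k$. The residual $R_j$ depends only on sites up to $j$, and is $C\rho^{j-i}$-Lipschitz in site $i$.

*Step 1: a symmetry.* For a sequence $\zeta$, let $\zeta^i$ equal $\eta$ before site $i$ and $\zeta$ from site $i$ onward. For $0\le i\le j$ and $1\le j\le k$ put
$$U_{ij}(\zeta)=R_j(\zeta^i)^2-R_j(\zeta^{i+1})^2,\qquad V_{ij}=U_{ij}(\xi)+U_{ij}(\xi').$$
Given $\eta$, the function $U_{ij}$ depends only on the sites in $[i,j]$, and $\sum_iU_{ij}(\zeta)=R_j(\zeta)^2-R_j(\eta)^2$. So the conditional density of $(\xi,\xi')$ with respect to $\mathcal G$ is proportional to $e^{-R_0(\xi')^2}\prod e^{-V_{ij}}$.

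Let $\bar V_{ij}$ be the maximum of $V_{ij}$ over all ways of exchanging $\xi$ and $\xi'$ at some of the sites $1,\dots,k$. Put $J_{ij}=\bar V_{ij}-V_{ij}\ge0$. Given the three sequences, open the intervals independently with probabilities $1-e^{-J_{ij}}$. The joint density of $(\xi,\xi')$ and the set of open intervals, given $\eta$, is proportional to
$$e^{-R_0(\xi')^2}\prod_{\text{closed}}e^{-\bar V_{ij}}\prod_{\text{open}}\big(e^{-V_{ij}}-e^{-\bar V_{ij}}\big).\tag{6}$$

If $c\ge1$ is free, exchanging $\xi_{\ge c}$ with $\xi'_{\ge c}$ preserves both $\mathcal G$ and (6). Indeed, $R_0(\xi')$ and all the $\bar V_{ij}$ are unchanged. Each open interval lies on one side of the cut, so its $V_{ij}$ is also unchanged.

*Step 2: a free point is likely.* Call $\zeta$ a *hybrid* if at each site it equals $\xi$ or $\xi'$. Define
$$\Delta_{ij}=\max_{\text{hybrids }\zeta}|R_j(\zeta^i)-R_j(\zeta^{i+1})|,\qquad D_j=\sum_{i\le j}\lambda^{j-i}\Delta_{ij},\qquad D=\Big(\sum_jD_j^2\Big)^{1/2}.$$
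Telescoping gives $R_j(\zeta^i)\le R_j(\eta)+D_j$ for every hybrid. Hence $J_{ij}\le8\Delta_{ij}(R_j(\eta)+D_j)$, and
$$\sum\lambda^{j-i}J_{ij}\le8D\,\big(S_{s,t}(\eta)+D\big).\tag{7}$$

We first bound $D$ under $\mathcal G$. Put $l=j-i$. The maximum defining $\Delta_{ij}$ has at most $2^{l+1}$ distinct terms. In each term, the difference is an antisymmetric, $C\rho^l$-Lipschitz function of $(\zeta_i,\eta_i)$ when the other sites are fixed. By (3),
$$\mathcal G\big[\exp(\Delta_{ij}^2/C\rho^{2l})\,\big|\,\text{sites before }i\big]\le3\cdot2^{l+1}\le6^{l+1}.$$

For fixed $l$, group the intervals $[j-l,j]$ by the residue of $j$ modulo $l+1$. The intervals in a group are disjoint, and $\Delta_{ij}$ depends only on sites up to $j$. Successive conditioning therefore bounds the exponential moment of $\sum\Delta_{ij}^2/C\rho^{2l}$ over a group by $6^{k+1}$. So $(\sum\Delta_{ij}^2)^{1/2}$ over a group has size $(C\rho^l,k)$.

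Since $\sum_l(l+1)(\lambda\rho)^l<\infty$, the triangle inequality shows that $D$ has size $(C,k)$ under $\mathcal G$. By Lemma 1(c), it has size $(C,Ak)$ under the actual law. So does $S_{s,t}(\eta)$, because $\mu_{s,t}e^{S_{s,t}^2}=1/Z_{s,t}\le e^{Ak}$.

Thus (7) is at most $CAk$, except with probability $2e^{-k}$. By Lemma 5, the event $E$ that no $c\le\lceil k/2\rceil$ is free has probability at most $4\exp(-ke^{-CA})$.

*Step 3: comparison.* For $1\le c\le k+1$ put
$$X_c=f(z_t(\xi))-f\big(z_t(\xi'_{<c},\xi_{\ge c})\big).$$
This is antisymmetric and $C\rho^{k-c}$-Lipschitz in $(\xi_{<c},\xi'_{<c})$. By (3) and Lemma 1(c), it has size $(C\rho^{k-c},Ak)$.

We have $F_{s,t}-F_{s-1,t}=\mathbb EX_{k+1}$. By Step 1, $X_{k+1}$ and $X_c$ have the same integral over the event that $c$ is the first free point. Therefore
$$|\mathbb EX_{k+1}|\le\sum_{c\le\lceil k/2\rceil}\|X_c\|_1+\|X_{k+1}\|_2\,\mathbb P(E)^{1/2},$$
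which gives the claim. ∎

Combining the two subsections gives the forgetting bound.

**Theorem 1.** Suppose (1) has an observer (2) and satisfies (A) or (B). Then for all $0\le s<t$ and all 1-Lipschitz $f$,
$$\|F_{s,t}-\pi_tf\|_2\le e^{Cd}\exp\big(-(t-s)e^{-Cd}\big).$$

*Proof.* Let $1\le r\le s$ and $k=t-r$. By Lemma 4, Lemma 1(b) and (5), we have $Z_{r-1,t}\ge e^{-Cdk}$ outside an event of probability $e^{-k}$. Lemma 6 applies off that event. On it, (5) gives $|F_{r,t}-F_{r-1,t}|\le C(1+M_{r-1,t})$, whose $L^4$ norm is at most $C\sqrt{dk}$. Hence
$$\|F_{r,t}-F_{r-1,t}\|_2\le C\sqrt{dk}\,\exp(-ke^{-Cd}).$$
Sum over $k\ge t-s$, and use $F_{0,t}=\pi_tf$. ∎

## V. Near-Optimal Banks of Observers

### A. A Non-Interacting Bank

Run $N$ observers from any deterministic initial estimate $\hat x_0$, with independent standard Gaussian dithers $\xi^i$. Weight them by their last $T$ residuals:
$$\hat z^i_{t+1}=\Phi_t(\hat z^i_t,y_t,\xi^i_t),\qquad \hat W_t^i=\exp\Big(-\sum_{j=s}^{t-1}R_j(\hat z_j^i,y_j,\xi_j^i)^2\Big),\qquad \hat f_t=\frac{\sum_i\hat W_t^if(\hat z_t^i)}{\sum_i\hat W_t^i}.\tag{8}$$
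Here and below $s=\max(0,t-T)$. Applying (8) to each coordinate gives a state estimate $\hat x_t$.

The state of the bank consists of the $\hat z^i$ and the stored residuals. By (P1), two solutions with the same data and dither converge to each other at rate $\rho$, whatever the data. So the bank inherits the contraction of the observer.

**Theorem 2.** Under the assumptions of Theorem 1, there is $C_0=C_0(\rho,\gamma)$ with the following property. Put $\tau=e^{C_0d}$, let $T\ge1$, and take $N=\lceil\tau^T\rceil$. Then for all $t\ge1$ and all 1-Lipschitz $f$,
$$\|\hat f_t-\pi_tf\|_2\le\tau e^{-T/\tau}+N\rho^t\,\|x_0-\hat x_0\|_2 .$$

*Proof.* Write $F=F_{s,t}$ and $Z=Z_{s,t}$. If $s=0$ then $F=\pi_tf$, and otherwise Theorem 1 applies with $t-s=T$. It remains to bound $\hat f_t-F$.

Let $f^i$ and $W^i$ be the values and weights that the bank would have if started from $x_0$. By (P1), and because $u\mapsto e^{-u^2}$ is 1-Lipschitz, they differ from the actual ones by at most $\delta=C\rho^{t-T}|x_0-\hat x_0|$. Put
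$$X=\max_i|f^i-F|,\qquad\bar W=\tfrac1N\sum_iW^i,\qquad U=\tfrac1N\sum_iW^i(f^i-F).$$
The average $\check f=\sum\hat W^i_tf^i/\sum\hat W^i_t$ satisfies $|\hat f_t-\check f|\le\delta$ and $|\check f-F|\le X$. The identity
$$Z(\check f-F)=\Big(Z-\tfrac1N\sum_i\hat W^i_t\Big)(\check f-F)+\tfrac1N\sum_i\hat W^i_t(f^i-F)$$
then gives $Z|\check f-F|\le X|Z-\bar W|+|U|+2\delta X$.

Given $(x_0,y)$, both $Z-\bar W$ and $U$ are averages of independent centered terms. Since $0<W^i\le1$, the conditional norms satisfy
$$\|Z-\bar W\|_4\le CN^{-1/2},\qquad\|U\|_2\le\|X\|_2N^{-1/2},\qquad\|X\|_4\le C\big(1+M_{s,t}+\sqrt{\ln N}\big),$$
where the last bound uses (5) and Lemma 1(c).

By Lemma 4, $M_{s,t}^2\le CdT$ outside an event of probability $e^{-T}$, and then $Z\ge e^{-CdT}$. On the exceptional event we use $|\hat f_t-F|\le X+\delta$. Altogether,
$$\|\hat f_t-F\|_2\le C\sqrt{dT+\ln N}\,\Big[e^{CdT}\big(N^{-1/2}+\|\delta\|_2\big)+e^{-T/4}\Big].$$
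The constants here do not depend on $C_0$. Taking $C_0$ large enough proves the theorem. ∎

**Corollary 1.** For $0<\varepsilon<1$ take $T=\lceil\tau\ln(\tau/\varepsilon)\rceil$, so that $N\le2\tau(\tau/\varepsilon)^{\tau\ln\tau}$. Let $\Sigma_t$ and $\Sigma_t^*$ be the error second-moment matrices of the bank and of the benchmark. Then for $t\ge1$,
$$\Sigma_t^*\le\Sigma_t\le\Sigma_t^*+\big(\varepsilon+N\rho^t\|x_0-\hat x_0\|_2\big)^2I .$$
If also $BB^\top\ge\gamma^{-2}I$, then $\Sigma_t\le(1+8\gamma^2\varepsilon^2)\Sigma_t^*$ for all large $t$.

*Proof.* Apply Theorem 2 to linear $f$, and use orthogonality of conditional expectation. For the last claim, give the benchmark $x_{t-1}$ as well. Its error covariance becomes $BB^\top$ in case (A), and $((BB^\top)^{-1}+H^\top H)^{-1}$ in case (B). Hence $\Sigma_t^*\ge I/(2\gamma^2)$. ∎

*Remark 1 (Correctness).* Like the optimal filter, the bank need not be exact on noise-free data. Correctness in the sense of [2] can be restored at arbitrarily small cost.

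Add an undithered observer $\bar z_{t+1}=\Phi_t(\bar z_t,y_t,0)$ with $\bar z_0=\hat x_0$, and output $(1-\chi_t)\bar z_t+\chi_t\hat x_t$. Here $\chi_t\in[0,1]$ is a continuous function of the latest residual of $\bar z$, equal to 0 below a threshold $\delta_0$ and to 1 above $2\delta_0$.

Without noise, $\bar z_t-x_t$ and this residual decay exponentially, and they vanish identically if $\hat x_0=x_0$. The output is then eventually equal to $\bar z_t$. With noise, the fresh Gaussian term in the measurement gives $\mathbb P(\chi_t<1)\le C\delta_0$. By (P1) and (P2), $\bar z_t-x_t$ is bounded in $L^4$ apart from a decaying transient. So the asymptotic mean-square error increases by $O(\sqrt{\delta_0})$. The choice of $\delta_0$ may depend on the dimension, but $N$ and $T$ are unchanged.

### B. A Readout with Resampling

The degree of the polynomial in Corollary 1 is exponential in $d$. A different readout removes this dependence.

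At time $t$, take the stored states $\hat z_s^i$ as particles. For $r=s,\dots,t-1$, advance each particle by $\Phi_r$ with a fresh dither and give it the weight $e^{-R_r^2}$. Except at the last step, then draw $N$ particles independently in proportion to these weights. Let $\tilde f_t$ be the final weighted average of $f$.

This costs at most $NT$ further observer evaluations per time step. The readout is no longer continuous, but it is not fed back, so the bank itself still contracts.

**Theorem 3.** Under the assumptions of Theorem 1, let $0<\varepsilon<1$. There are $N,T$, depending only on $\varepsilon,d,\rho,\gamma$, with $NT\le e^{Cd}\varepsilon^{-C}$, such that for all 1-Lipschitz $f$,
$$\limsup_{t\to\infty}\|\tilde f_t-\pi_tf\|_2\le\varepsilon .$$
If $\hat x_0=x_0$, the bound holds at every $t\ge1$.

*Proof.* Suppose first that $\hat x_0=x_0$, and write $F=F_{s,t}$. By Theorem 1, choose $T\le e^{Cd}/\varepsilon$ such that $\|F-\pi_tf\|_2\le\varepsilon/2$ for all $t$.

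*Step 1: restarting the plant.* Define a law $\mathbb P^\sigma$ as follows. Generate $y_{<\sigma}$ from the plant, replace $\xi^*_{<\sigma}$ by an independent Gaussian sequence, and continue by (P2) from the state $z_\sigma(\xi^*)$. Thus $\mathbb P^0=\mathbb P$.

Under $\mathbb P^\sigma$, the data $y_{[\sigma,t)}$ have conditional density $K^{t-\sigma}Z_{\sigma,t}$, and the posterior law of $\xi^*_{<t}$ is $\mu_{\sigma,t}$. Given $y_{<\sigma}$, the proofs of Lemmas 2 and 3 apply under $\mathbb P^\sigma$, because steps before $\sigma$ contribute no weight and no integration over $y$. So does Lemma 4, for windows starting at or after $\sigma$.

For $\sigma\le r<t$, let $\mathbb Q$ agree with $\mathbb P^\sigma$ on $(\xi^*_{<r},y_{<r})$ and then continue from $z_r(\eta)$, where $\eta$ is an independent Gaussian sequence. We claim that, for every event $E$ determined by $(\xi^*_{<r},y_{<t})$,
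$$\mathbb P^\sigma(E)\le e^{Cd}\,\mathbb Q(E)^{1/C}.\tag{9}$$
Include $\eta$ under both laws. The logarithm of $d\mathbb P^\sigma/d\mathbb Q$ is
$$\mathcal L=\sum_{j=r}^{t-1}\big[R_j(\eta_{<r},\xi^*_{\ge r})^2-R_j(\xi^*)^2\big].$$
Under $\mathbb P^\sigma$, each of the two residuals differs from the Gaussian average of $R_j$ over $\xi_{<r}$ by a variable of size $(C\rho^{j-r},d(j-r+1))$. This follows from (3) for the first and from Lemma 3 for the second. Also, $R_j(\xi^*)$ has size $(C,d)$.

Hölder's inequality gives $\|\mathcal L\|_m\le C(d+m)$. Therefore $\mathbb P^\sigma(E)\le e^{-m}+e^{C(d+m)}\mathbb Q(E)$ for all $m\ge1$. Optimizing $m$ proves (9).

*Step 2: likelihood ratios.* For $s\le r<t$ put
$$\ell_r(\xi_{\le r})=\frac{Z_{s,r}}{Z_{s,t}}\,\mathcal G\big[e^{-S_{r,t}^2}\,\big|\,\xi_{\le r}\big].$$
Dropping the factor $e^{-R_r^2}$ gives
$$\ell_r(\xi^*)\le\frac{\mathcal G[e^{-S_{r+1,t}^2}\mid\xi^*_{\le r}]}{Z_{r+1,t}}\cdot\frac{Z_{s,r}Z_{r,r+1}Z_{r+1,t}}{Z_{s,t}}\cdot\frac1{Z_{r,r+1}}.$$
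Under $\mathbb P^s$, each factor exceeds $u\ge1$ with probability at most $e^{Cd}u^{-1/C}$:

- The first equals one if $r=t-1$. Otherwise it has mean one under the law $\mathbb Q$ restarted at $r+1$, so (9) applies.
- The second is a probability density of the data divided by their actual density, so it has mean one.
- The third is controlled by (5) and Lemma 4.

Hence $b=\mu_{s,t}(\max_r\ell_r>u)$ has mean at most $Te^{Cd}u^{-1/C}$ under $\mathbb P^s$. Apply Markov's inequality at the square root of this bound, and then (9) with $\sigma=0$ and $r=s$. Since $b\le1$, we obtain, under the true law,
$$\mathbb Eb\le Te^{Cd}u^{-1/C}.\tag{10}$$

*Step 3: sampling error.* We use the standard particle martingale [23]. Fix the data. Let $\hat Z_r$ be the product of the average weights before step $r$, and let $\xi^{r,i}$ be the dither history of particle $i$ through step $r$. For a function $h$ of the whole history, put
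$$\psi_r=\frac{Z_{s,r}}{Z_{s,t}}\,\mathcal G\big[he^{-S_{r,t}^2}\,\big|\,\xi_{\le r}\big],\qquad Y_r(h)=\frac{\hat Z_r}{Z_{s,r}}\cdot\frac1N\sum_i\psi_r(\xi^{r,i}).$$
Averaging over one draw shows that $Y_r(h)$ is a martingale with mean $\mu_{s,t}h$, and likewise that $\hat Z_r/Z_{s,r}$ has mean one. With $Y=Y_{t-1}$, we have $\tilde f_t-F=Y(f(z_t)-F)/Y(1)$.

Take $u$ to be an integer, $N=u^8$, and $h\in\{1,\ f(z_t)-F\}$. Split $h=h_1+h_2$, where $h_1$ is the restriction of $h$ to $\{\max_r\ell_r\le u,\ |h|\le u\}$. Since $\mathbb E\mu_{s,t}h^2\le CdT$, Cauchy–Schwarz and (10) give
$$\mathbb E|Y(h_2)-\mu_{s,t}h_2|\le2\,\mathbb E\mu_{s,t}|h_2|\le Te^{Cd}u^{-1/C}.$$

For $h_1$ we have $|\psi_r|\le u^2$, and the $N$ terms in $Y_r$ are conditionally independent. Stop the martingale just before the first $r$ with $\hat Z_r/Z_{s,r}>u$. This occurs with probability at most $T/u$, and the stopped martingale has variance at most $Tu^6/N=T/u^2$. Consequently,
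$$\mathbb E\min\big(1,|Y(h)-\mu_{s,t}h|\big)\le\omega:=Te^{Cd}u^{-1/C}.$$
If $\omega\le1/4$, then $|\tilde f_t-F|\le2\sqrt\omega$ except with probability $2\sqrt\omega$.

Every particle follows one of at most $N^{T+1}$ possible histories, each of which is a standard Gaussian sequence. The maximum $X$ of $|f(z_t)-F|$ over these histories has size $(C,T(d+\ln N))$. Hence
$$\|\tilde f_t-F\|_2\le2\sqrt\omega+C\sqrt{T(d+\ln N)}\;\omega^{1/8}.$$
Some $u\le e^{Cd}\varepsilon^{-C}$ makes this at most $\varepsilon/2$.

*Step 4: arbitrary initialization.* Run the algorithm from $\hat x_0$ and from $x_0$ with the same dithers. Along each history, states and residuals in the window differ by at most $\delta=C\rho^{t-T}|x_0-\hat x_0|$. In the run from $x_0$, the largest residual $R^*$ over all histories is bounded in $L^4$ uniformly in $t$, by Lemma 4 and Lemma 1(c).

The log-weights differ by at most $\delta(2R^*+\delta)$, which tends to zero in probability. The two runs can therefore be coupled to make identical draws with probability tending to one, and the difference of their outputs tends to zero in probability. This difference is at most $2X+\delta$, so it also tends to zero in $L^2$. ∎

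### C. Stability of the Optimal Filter

The bank does not use the prior, so its accuracy forces all Bayes filters to agree. For a prior $\mu$ on $x_0$, let $\pi_t^\mu f=\mathbb E_\mu[f(x_t)\mid y_{<t}]$.

**Theorem 4.** Under the assumptions of Theorem 1, let $\mu,\mu'$ be priors with finite second moments, and let $f$ be Lipschitz. For every true initial state,
$$\limsup_{t\to\infty}\frac1t\ln\big|\pi_t^\mu f-\pi_t^{\mu'}f\big|\le-e^{-Cd}\qquad\text{almost surely.}$$

*Proof.* For each $t$ consider the bank with $\hat x_0=0$ and $T=\lceil t\ln(1/\rho)/(2\ln\tau)\rceil$, so that $N\le2\tau\rho^{-t/2}$. Let $\bar f_t$ be the average of $\hat f_t$ over the dither. It depends only on the data.

Under $\mathbb P_\mu$, Theorem 2 and conditional Jensen give $\|\bar f_t-\pi_t^\mu f\|_2=O(\exp(-te^{-Cd}))$. By Borel–Cantelli, the same exponential rate holds $\mathbb P_\mu$-almost surely. The same is true for $\mu'$. It remains to show that all initial laws give the data the same null sets.

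For initial states $x,x'$, the likelihood ratio of $(\xi^*_{<t},y_{<t})$ is $\exp\sum_{j<t}(R_j'^2-R_j^2)$, where $|R_j'-R_j|\le C\rho^j|x-x'|$. Under $\mathbb P_x$ the $R_j$ have bounded means, so this ratio has a finite limit almost surely. Thus $\mathbb P_x\ll\mathbb P_{x'}$. By symmetry these laws are equivalent, and hence so are all their mixtures. ∎

## VI. Examples and Discussion

Consider first a recurrent network with output feedback,
$$x_{t+1}=W\tanh(x_t)+b(Hx_t)+w_t,\qquad y_t=Hx_t+v_t .$$
Here $\|W\|\le\rho$, the rows of $H$ are orthonormal, and $b:\mathbb R^p\to\mathbb R^n$ is any Lipschitz map. The feedback can make the plant unstable or multistable. The observer $W\tanh(z)+b(y)$ satisfies (2), and (B) holds with $\gamma=1+\operatorname{Lip}b$. For fixed $p$ and gains, one bank size gives a prescribed accuracy for networks of every dimension, although noise enters every coordinate.

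Some condition on the process noise is needed. The system $x_{t+1}=x_t$, $y_t=x_t+v_t$ has the contracting observer $(z+y)/2$. Yet its conditional means for the priors $\mathcal N(0,1)$ and $\mathcal N(1,1)$ differ by $1/(t+1)$, so Theorem 4 fails.

Finally, the memory can be exponentially long in the number of sensors. The example uses a sign symmetry, as in the infinite-dimensional phase transitions of [24].

**Proposition 2.** There are absolute constants $c>0$ and $\gamma$ such that, for all large $n$, some system satisfying (A) with $\rho=1/2$ and $d=p=3n$ has the following property. For $1\le t\le e^{cn}$, the benchmark has mean-square state error at most $0.8n$, while every estimator using only the measurements has error at least $n$.

*Proof.* We use stability of Gaussian phase retrieval [25]. For large $n$ there is a $3n\times n$ matrix $G$ such that, with $\operatorname{abs}$ acting componentwise and $C_1$ an absolute constant,
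$$\min_\pm|x\pm x'|\le|\operatorname{abs}(Gx)-\operatorname{abs}(Gx')|\le C_1|x-x'|.$$
Take $x_0\sim\mathcal N(0,I)$, $x_{t+1}=\frac12x_t+\frac{\sqrt3}2w_t$, $g(x)=100\operatorname{abs}(Gx)$ and $\kappa=0$. Changing the sign of the whole trajectory preserves its joint law with $y$. Hence $\mathbb E[x_t\mid y]=0$, which gives the lower bound.

Given $x_0$, put $\tilde x_0=x_0$. Let $\tilde x_j$ minimize $|y_j-g(x)|$, with its sign chosen so that $\tilde x_j^\top\tilde x_{j-1}\ge0$. For an absolute $c_1>0$, with probability $1-O(te^{-c_1n})$ all $j\le t$ satisfy
$$|x_j|\le2\sqrt n,\qquad|v_j|\le2\sqrt n,\qquad x_j^\top x_{j+1}\ge n/4 .$$
On this event $\min_\pm|\tilde x_j\pm x_j|\le2|v_j|/100\le0.04\sqrt n$. Such errors change each inner product by less than $n/4$, so by induction every sign is correct.

Project $\tilde x_{t-1}$ onto the ball of radius $2\sqrt n$, and predict $x_t$ by half of the result. For $t\le e^{c_1n/2}$, the mean-square error is at most $0.7504n+o(n)$. ∎

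In this example some coordinate has $\|\hat f_t-\pi_tf\|_2^2\ge0.2$. Taking $T=\lceil\tau\ln(10\tau)\rceil$ and $t=\lfloor e^{cn}\rfloor$ shows that Theorem 2 cannot hold with $\tau=e^{o(d)}$.

## VII. Conclusions

For discrete-time Lipschitz systems with matched Gaussian noise, a constant-metric contracting observer certifies that the optimal filter is exponentially stable. It also provides a means of approximating that filter uniformly in time. For given gains, the number of observer evaluations is governed by the number of sensors and correction directions.

The constants are far too large to guide the choice of $N$ in practice, and we have not tested the estimators numerically. Proposition 2 concerns memory and is not a lower bound on computation. Continuous-time systems, state-dependent metrics, and noise that reaches the correction directions only through the dynamics are not covered.

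## References

[1] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice Hall, 1979.

[2] I. R. Manchester, "Contracting nonlinear observers: Convex optimization and learning from data," arXiv:1711.08135, 2017.

[3] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[4] B. Yi, R. Wang, and I. R. Manchester, "Reduced-order nonlinear observers via contraction analysis and convex optimization," arXiv:2012.06158, 2020.

[5] M. Revay, R. Wang, and I. R. Manchester, "Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness," arXiv:2104.05942, 2021.

[6] V. Andrieu, P. Bernard, L. Brivadis, L. Praly, and C. Wolf, "Provable state estimation with recurrent models," arXiv:2611.09217, 2026.

[7] C. L. Galimberti, J. Peralez, D. Astolfi, V. Andrieu, and M. Nadri, "Learning a contracting KKL-observer with local optimal guarantees," arXiv:2605.13453, 2026.

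[8] J. T.-H. Lo, "Synthetic approach to optimal filtering," *IEEE Trans. Neural Networks*, vol. 5, 1994.

[9] D. Sanz-Alonso and A. M. Stuart, "Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems," *SIAM/ASA J. Uncertain. Quantif.*, vol. 3, 2015.

[10] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, "Importance sampling: Intrinsic dimension and computational cost," *Statist. Sci.*, vol. 32, 2017.

[11] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 37, 2001.

[12] R. Douc, E. Gassiat, B. Landelle, and E. Moulines, "Forgetting of the initial distribution for nonergodic hidden Markov chains," *Ann. Appl. Probab.*, vol. 20, 2010.

[13] N. Whiteley, "Stability properties of some particle filters," *Ann. Appl. Probab.*, vol. 23, 2013.

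[14] N. Whiteley, "Dimension-free Wasserstein contraction of nonlinear filters," *Stochastic Process. Appl.*, vol. 135, 2021.

[15] P. Rebeschini and R. van Handel, "Can local particle filters beat the curse of dimensionality?" *Ann. Appl. Probab.*, vol. 25, 2015.

[16] X. T. Tong and R. van Handel, "Conditional ergodicity in infinite dimension," *Ann. Probab.*, vol. 42, 2014.

[17] R. van Handel, "Uniform observability of hidden Markov models and filter stability for unstable signals," *Ann. Appl. Probab.*, vol. 19, 2009.

[18] P. J. van Leeuwen, "Nonlinear data assimilation in geosciences: An extremely efficient particle filter," *Q. J. R. Meteorol. Soc.*, vol. 136, 2010.

[19] W. E, J. C. Mattingly, and Ya. Sinai, "Gibbsian dynamics and ergodicity for the stochastically forced Navier–Stokes equation," *Comm. Math. Phys.*, vol. 224, 2001.

[20] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Phys. Rev. D*, vol. 38, 1988.

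[21] L. Chayes, J. Machta, and O. Redner, "Graphical representations for Ising systems in external fields," *J. Stat. Phys.*, vol. 93, 1998.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[23] P. Del Moral, *Feynman–Kac Formulae*. Springer, 2004.

[24] P. Rebeschini and R. van Handel, "Phase transitions in nonlinear filtering," *Electron. J. Probab.*, vol. 20, 2015.

[25] A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson, "Saving phase: Injectivity and stability for phase retrieval," *Appl. Comput. Harmon. Anal.*, vol. 37, 2014.
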